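\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bone}{\boldsymbol{1}}

\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Limits of Convex Relaxations for Integer Linear Programming with Feasibility Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we bound what can be achieved by relaxing an integer linear program to a convex set all of whose nearest-integer roundings are feasible. The distributed method of Fina, Petersen, and Hale relies on one such set, the inner parallel set, which tightens each constraint by half the $1$-norm of its row. We compare it with all the others. We first consider convex sets that do not depend on the cost. For every bounded pure-integer program with $p$ constraints $f_j^Tz\le\tau\|f_j\|_1$, where $\tau>0$ is fixed and $\|f_j\|_2\sqrt{\ln p}=o(\|f_j\|_1)$, we show that the best approximation ratio valid for all costs is $\max\{0,1-1/(2\tau)\}+o(1)$. In this class the inner parallel set is thus asymptotically optimal, and no positive constant ratio is possible below the granularity threshold $\tau=1/2$. We then consider Gaussian costs on $m$ variables and allow a choice among $e^{o(m)}$ convex sets after the cost is seen. For two-sided Hadamard constraints, the best ratio of expected costs is still $1-1/(2\tau)+o(1)$ when $\tau\ge3/2$. For smaller $\tau$ it is at most $\sqrt{8\tau/27}+o(1)$, which Sylvester matrices attain for infinitely many $\tau$. Examples show that less tightening can suffice when there are exponentially many constraints or the variables are binary.
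\end{abstract}

\section{Introduction}\label{sec:intro}

Task assignment, motion planning, and resource allocation lead to integer programs that are often too large to solve exactly. A network of agents can instead solve a convex problem and round the result, but rounding may violate the constraints. This can be prevented in advance by tightening each constraint $f_j^Tz\le h_j$ by $\frac12\|f_j\|_1$. The tightened polyhedron is the \emph{inner parallel set}, and every rounding of each of its points is feasible~\cite{hillier,bromberger,neumann}. A program is called \emph{granular} if a slight enlargement of this set is non-empty~\cite{neumann}.

Fina, Petersen, and Hale~\cite{fina} built a distributed asynchronous method for mixed-integer linear programs on this idea. Two properties of the inner parallel set make it suitable. It is convex, so a regularized primal-dual iteration can optimize over it. Also, feasibility follows from membership in the set alone, so each agent can round its own variables no matter which point of the set was computed. The drawbacks are that the program must be granular and that the tightening can be costly.

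We ask whether another convex set with the same guarantee can avoid these drawbacks. We call a convex set \emph{safe} if all roundings of all of its points are feasible. A safe set may use nonlinear constraints or auxiliary variables, and it need not lie inside the inner parallel set. There appears to be much room for improvement, because randomized rounding~\cite{raghavan} succeeds with constant probability after a tightening of order $\|f_j\|_2\sqrt{\ln p}$, where $p$ is the number of constraints.

We show that when this quantity is small compared to $\|f_j\|_1$, no safe set has an essentially better guarantee over all costs than the inner parallel set. The reason is that a convex set with many roundings must contain a point at which most coordinates are halfway between integers. Such a point can be rounded against any constraint, and so it needs almost the full tightening. This argument uses a guarantee for every cost, and a method might still do better on typical costs. We therefore also treat normally distributed costs, as in the experiments of~\cite{fina}. For these we prove that a convex set whose points have at most $k$ half-integer coordinates has nearly the Gaussian width of one of its $k$-dimensional projections, provided that its width is large.

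Earlier analyses of feasible rounding give upper bounds on the error of specific relaxations~\cite{fina,neumann,stein,neumannbounds}. Lower bounds that hold for all formulations are known for the size of polyhedra that \emph{contain} the feasible points~\cite{kaibel}. We know of no earlier lower bound on the suboptimality of all safe sets. The decomposition methods in~\cite{vujanic,camisa} also tighten constraints, but they obtain feasibility from the structure of an optimal solution, and our bounds do not apply to them.

Several of our tools come from other areas. Lemma~\ref{lem:count} is a form of the count of regions cut out by hyperplanes~\cite{zaslavsky}, and in the binary case the roundings of a convex set are among Lawrence's lopsided sets~\cite{lawrence}. The closest results to Lemma~\ref{lem:flat} bound Gaussian width by combinatorial dimension up to constant factors~\cite{mendelson,rudelson}, whereas an exact ratio requires leading constant one. To obtain it we use Gaussian integration by parts as in computations of degrees of freedom~\cite{meyer}. Random convex programs were used to produce many tight coordinates in~\cite{rothvoss}. We also use the relaxation method for linear inequalities~\cite{agmon} and the polynomial construction behind cyclic polytopes~\cite{gale}.

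Our contributions, all for bounded pure-integer programs and nearest-integer rounding, are these:
\begin{itemize}
\item For every constraint matrix, we bound the density of the points that a safe set reaches and a loosened inner parallel set does not. We deduce a limit on every guarantee that compares a safe set, for all costs, with a tightened linear program (Theorems~\ref{thm:density} and~\ref{thm:margin}).
\item For $h_j=\tau\|f_j\|_1$ with $\tau>0$ fixed and $\|f_j\|_2\sqrt{\ln p}=o(\|f_j\|_1)$, we show that the best ratio of a safe set over all costs is $\max\{0,1-1/(2\tau)\}+o(1)$ (Theorem~\ref{thm:ratio}).
\item For Gaussian costs we bound the expected performance of any finite family of safe sets (Theorem~\ref{thm:gauss}). For Hadamard constraints with fixed $\tau\ge3/2$, no family of $e^{o(m)}$ safe sets improves on the inner parallel set to leading order (Theorem~\ref{thm:hadamard}). It follows that the Hoffman term in the error bound of~\cite{fina} needs a correction, after which it is tight up to a factor $\sqrt\pi$ on these programs (Remark~\ref{rem:hoffman}).
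\end{itemize}

Section~\ref{sec:setup} defines safe sets. Section~\ref{sec:worst} treats guarantees over all costs, and Section~\ref{sec:random} treats random costs. Section~\ref{sec:examples} gives two examples in which granularity can be avoided, and Section~\ref{sec:conclusion} closes with open questions. \\

\noindent\textbf{Notation and Terminology} We write $[m]=\{1,\dots,m\}$, $a_+=\max\{a,0\}$, and $C=[-\frac12,\frac12]^m$. The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\bone$, and $\Pi_V$ is the orthogonal projection onto a subspace $V$. A \emph{rounding} of $y\in\R^m$ is any integer point of $y+C$. Thus ties may be broken in any way, as in~\cite{fina}. A \emph{tie} of $y$ is an index $i$ with $y_i\in\Z+\frac12$. An \emph{$L$-box} is a product of $m$ sets of $L$ consecutive integers. The vector $g$ is standard Gaussian in $\R^m$.

We use two standard inequalities~\cite{blm}. Hoeffding's inequality states that if $X_1,\dots,X_m$ are independent and lie in intervals of lengths $\ell_i$, then $\sum_i(X_i-\E X_i)\ge t$ has probability at most $\exp(-2t^2/\sum_i\ell_i^2)$ for $t\ge0$. Gaussian concentration implies that $r$-Lipschitz functions $\phi_1,\dots,\phi_M$ satisfy
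\begin{equation}\label{eq:union}
\E\max_l\phi_l(g)\le\max_l\E\phi_l(g)+r\sqrt{2\ln M}.
\end{equation}

\section{Formulating Safe Relaxations}\label{sec:setup}

We study the pure-integer case of the problem in~\cite{fina}.

\begin{problem}[Integer Linear Program]\label{prob:ilp}
Given $d\in\R^m$, $F\in\Z^{p\times m}$, and $h\in\R^p$,
\[
\textnormal{minimize }\ d^Tz\quad\textnormal{subject to }\ z\in S:=\{z\in\Z^m: Fz\le h\}.
\]
\end{problem}

Bounds on the variables are included among the rows $f_j^T$ of $F$ unless they are redundant. For a vector of margins $\mu\in\R^p$ we define the tightened polyhedron
\[
K(\mu)=\{y\in\R^m:Fy\le h-\mu\}.
\]
The following assumption is in force throughout.

\begin{assumption}\label{as:bounded}
The set $S$ is non-empty, $K(0)$ is bounded, and $F$ has no zero row.
\end{assumption}

It implies that $p\ge2$, that $Fy\le0$ only for $y=0$, and that every $K(\mu)$ is compact. We define $\rho,\nu\in\R^p$ and $\chi>0$ by
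\begin{equation}\label{eq:chi}
\rho_j=\|f_j\|_1,\qquad \nu_j=\|f_j\|\sqrt{\tfrac12\ln(5p)},\qquad \chi=\max_{j\in[p]}\frac{\nu_j}{\rho_j}.
\end{equation}
If the entries of $F$ lie in $\{0,\pm1\}$ and each row has at least $n$ non-zero entries, then $\chi\le\sqrt{\ln(5p)/(2n)}$. So $\chi$ can be small even for sparse matrices.

\begin{definition}[Safe Sets]\label{def:safe}
The ``reach'' of $Q\subseteq\R^m$ is the set of all roundings of its points, namely $R(Q)=(Q+C)\cap\Z^m$. The set $Q$ is ``safe'' if it is non-empty and convex and $R(Q)\subseteq S$.
\end{definition}

\begin{proposition}[\cite{neumann}]\label{prop:ips}
The inner parallel set $K(\rho/2)$ is safe whenever it is non-empty.
\end{proposition}

Indeed, rounding changes $f_j^Ty$ by at most $\rho_j/2$. The enlarged inner parallel sets used in~\cite{fina} are also safe when non-empty~\cite[Theorem~2.6]{neumann}. They contain $K(\rho/2)$ and loosen its $j^{th}$ constraint by at most the greatest common divisor of the entries of $f_j$.

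\begin{remark}\label{rem:scope}
We credit a safe set with the \emph{best} point in its reach. Our bounds therefore hold for any objective, regularization, further tightening, or solver that selects a point of the set. They cover auxiliary continuous variables because projections of convex sets are convex. Some limit on the dependence of the set on $d$ is needed, since an optimal point is by itself a safe set.
\end{remark}

\begin{lemma}\label{lem:basic}
Let $Q$ be safe. Then (i) every integer point of $\conv R(Q)$ lies in $R(Q)$, and (ii) $Q$ contains a compact safe set with the same reach.
\end{lemma}
\emph{Proof: } The set $Q+C$ is convex and contains $R(Q)$, which gives (i). For (ii), choose for each of the finitely many $z\in R(Q)$ a point of $Q\cap(z+C)$, and take the convex hull of these points. \hfill$\blacksquare$

\section{Lower Bounds for Arbitrary Costs}\label{sec:worst}

In this section we count the points that a safe set can reach, and then we turn the count into bounds on suboptimality.

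\subsection{Counting Reachable Points}

For $P\subseteq\R^m$, let $\mathcal T(P)$ be the family of sets $T\subseteq[m]$ such that some point of $P$ has a tie at every index in $T$.

\begin{lemma}\label{lem:count}
Let $P$ be convex and let $B$ be an $L$-box. Let $\mathbf T\subseteq[m]$ contain each index independently with probability $1-1/L$. Then
\[
|B\cap R(P)|\le L^m\Pr[\mathbf T\in\mathcal T(P)].
\]
\end{lemma}
\emph{Proof: } In direction $i$, the $L$ values $n$ taken by the $i^{th}$ coordinate on $B$ define $L$ slabs $\{y:|y_i-n|\le\frac12\}$. Consecutive slabs share a hyperplane, which we call a wall, so there are $L-1$ walls. A convex set that meets two slabs meets every wall between them. Hence the number of slabs met by a non-empty convex set is at most one plus the number of walls that it meets.

Now $|B\cap R(P)|$ counts the ways to choose one slab in each direction so that the intersection of the slabs meets $P$. Fix the choices in all directions but the first, and apply the last observation to their intersection with $P$, which is convex. The count does not decrease if, in the first direction, we choose either a wall or all of $\R^m$ in place of a slab. Repeat this in each direction. The final count is the number of ways to choose $T\subseteq[m]$ and one wall for each $i\in T$ so that the intersection of the walls meets $P$. This is at most $\sum_{T\in\mathcal T(P)}(L-1)^{|T|}$, which is the stated bound. \hfill$\blacksquare$

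\begin{theorem}[Density of Additional Points]\label{thm:density}
Let $Q$ be safe, let $L\ge1$ be an integer, and let $s\in\R^p$ be non-negative. Set $M=K(\rho/2-\rho/L-s)$. Then every $L$-box $B$ satisfies
\[
\frac{\big|B\cap\big(R(Q)\setminus R(M)\big)\big|}{|B|}\le\sum_{j=1}^p\exp\left(-\frac{2s_j^2}{\|f_j\|^2}\right).
\]
\end{theorem}
\emph{Proof: } Let $P_j$ be the convex set of points of $Q$ that violate the $j^{th}$ constraint of $M$. Then $R(Q)\setminus R(M)\subseteq\bigcup_jR(P_j)$. Suppose that $y\in P_j$ has a tie at every index in $T$. Round those coordinates so as to increase $f_j^Ty$, and round the others in any way. The result is feasible, so
\[
h_j\ge f_j^Ty+\frac12\sum_{i\in T}|f_{ji}|-\frac12\sum_{i\notin T}|f_{ji}|
=f_j^Ty+\frac{\rho_j}2-\sum_{i\notin T}|f_{ji}|.
\]
Since $f_j^Ty>h_j-\rho_j/2+\rho_j/L+s_j$, every $T\in\mathcal T(P_j)$ satisfies $\sum_{i\notin T}|f_{ji}|>\rho_j/L+s_j$. For the random set $\mathbf T$ this sum has mean $\rho_j/L$. Hoeffding's inequality gives $\Pr[\mathbf T\in\mathcal T(P_j)]\le\exp(-2s_j^2/\|f_j\|^2)$. Apply Lemma~\ref{lem:count} and sum over $j$. \hfill$\blacksquare$

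\subsection{Suboptimality Bounds}

Let $v_d(\mu)=\min\{d^Ty:y\in K(\mu)\}$, with the value $+\infty$ if $K(\mu)$ is empty. Minimizing over the inner parallel set and rounding gives a feasible point of cost at most
\begin{equation}\label{eq:fra}
v_d(\rho/2)+\tfrac12\|d\|_1.
\end{equation}
The next theorem considers a safe set that is claimed to match some other margin $\mu$.

\begin{theorem}[Comparison of Guarantees]\label{thm:margin}
Let $Q$ be safe, and suppose that $\min_{z\in R(Q)}d^Tz\le v_d(\mu)$ for all $d\in\R^m$. Then for every integer $L\ge1$,
\begin{equation}\label{eq:inclusion}
K(\mu+L\nu)\subseteq K(\rho/2-\rho/L-\nu)+2C.
\end{equation}
In particular, $v_d(\mu+L\nu)\ge v_d(\rho/2-\rho/L-\nu)-\|d\|_1$ for every $d$.
\end{theorem}
\emph{Proof: } The hypothesis says that $K(\mu)\subseteq\conv R(Q)$. By Lemma~\ref{lem:basic}, every integer point of $K(\mu)$ is therefore in $R(Q)$.

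Fix $y\in K(\mu+L\nu)$. Let $u$ be uniform on $[-L/2,L/2]^m$, and let $z$ be the rounding of $y+u$, which is almost surely unique. The coordinates of $z$ are independent and lie in intervals of length $L$. Also $\E z=y$, because the rounding error is a $1$-periodic function with mean zero. By Hoeffding's inequality, $f_j^T(z-y)>L\nu_j$ has probability at most $1/(5p)$. So with probability at least $4/5$ we have $z\in K(\mu)$, and hence $z\in R(Q)$.

Conditioned on the fractional parts of the coordinates of $u$, the point $z$ is uniform on an $L$-box. Let $M=K(\rho/2-\rho/L-\nu)$. By Theorem~\ref{thm:density} with $s=\nu$, the event $z\in R(Q)\setminus R(M)$ has probability at most $1/5$. So with probability at least $3/5$ we have $z\in M+C$, and hence $y+u\in M+2C$. Since $u$ is symmetric, there is a $u$ for which both $y+u$ and $y-u$ lie in $M+2C$. By convexity, so does $y$. \hfill$\blacksquare$

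If $\chi\le1$, then the choice $L=\lceil\chi^{-1/2}\rceil$ gives
\begin{equation}\label{eq:L}
L\nu\le2\sqrt\chi\,\rho\quad\text{and}\quad\rho/L+\nu\le2\sqrt\chi\,\rho.
\end{equation}
Thus, up to changes of $2\sqrt\chi\,\rho$ in the margins and of $\frac32\|d\|_1$ in the cost, the claimed guarantee is no better than~\eqref{eq:fra} for any cost.

We next express this as an approximation ratio. Suppose that $h=\tau\rho$ with $\tau>0$, so that the cube $[-\tau,\tau]^m$ touches every constraint. Let $U=\{y:Fy\le\rho\}$. By Assumption~\ref{as:bounded}, the set $K((\tau-a)\rho)$ equals $aU$ if $a\ge0$ and is empty if $a<0$. Since $p\ge2$, every entry of $F$ satisfies
\begin{equation}\label{eq:entries}
|f_{ji}|\le\nu_j\le\chi\rho_j.
\end{equation}
Hence the program is granular if $\tau\ge\frac12$ and is not granular if $\tau<\frac12-\chi$. The origin is feasible, so the optimal cost is never positive. We say that a safe set $Q$ \emph{has ratio} $\gamma\in[0,1]$ if
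\[
\min_{z\in R(Q)}d^Tz\le\gamma\min_{z\in S}d^Tz\quad\text{for all }d\in\R^m.
\]
The following consequence of randomized rounding shows that integrality itself costs little.

\begin{lemma}\label{lem:hull}
If $\chi\le1$ and $a\ge2\sqrt\chi$, then $(a-2\sqrt\chi)U\subseteq\conv(aU\cap\Z^m)$.
\end{lemma}
\emph{Proof: } See Appendix~\ref{app:hull}. \hfill$\blacksquare$

\begin{theorem}[Optimal Ratio]\label{thm:ratio}
Let $h=\tau\rho$ with $\tau>0$, and let $\chi\le1$. If a safe set has ratio $\gamma$, then
\[
\gamma\le\left(1-\frac1{2\tau}\right)_++\frac{7\sqrt\chi}{\tau}.
\]
Conversely, if $\tau\ge\frac12+2\sqrt\chi$, then the inner parallel set has ratio $1-\frac1{2\tau}-\frac{2\sqrt\chi}\tau$.
\end{theorem}
\emph{Proof: } Let $Q$ have ratio $\gamma$, so that $\gamma\conv S\subseteq\conv R(Q)$. We may assume that $\gamma\tau>7\sqrt\chi$. Set $a=\gamma\tau-2\sqrt\chi$. Lemma~\ref{lem:hull} gives $aU\subseteq\conv R(Q)$, so Theorem~\ref{thm:margin} applies with $\mu=(\tau-a)\rho$. With $b=\tau-\frac12+2\sqrt\chi$, it follows from~\eqref{eq:inclusion} and~\eqref{eq:L} that
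\[
(a-2\sqrt\chi)U\subseteq K((\tau-b)\rho)+2C.
\]
The left side is non-empty. Hence $b\ge0$ and the right side is $bU+2C$. Maximizing the first coordinate on both sides gives $(a-2\sqrt\chi-b)\max_{y\in U}y_1\le1$. By~\eqref{eq:entries}, the set $U$ contains $(\chi^{-1},0,\dots,0)^T$. Therefore $a-2\sqrt\chi-b\le\chi\le\sqrt\chi$, which is $\gamma\tau\le\tau-\frac12+7\sqrt\chi$.

For the converse, the inner parallel set is $(\tau-\frac12)U$, and it reaches its own integer points. By Lemma~\ref{lem:hull} their convex hull contains $(\tau-\frac12-2\sqrt\chi)U$, while $S\subseteq\tau U$. \hfill$\blacksquare$

\begin{remark}
In~\cite{fina}, granularity is a sufficient condition for a feasibility guarantee. Theorem~\ref{thm:ratio} gives a converse. For fixed $\tau<\frac12$ and $\chi\to0$, the ratio of every safe set tends to zero, even though $\conv S$ contains $(1-o(1))K(0)$.
\end{remark}

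\section{Lower Bounds for Random Costs}\label{sec:random}

We now let $d$ be standard Gaussian and allow a method to choose among several safe sets after seeing $d$. The \emph{Gaussian width} of a compact set $P$, and its $k$-dimensional version, are
\[
w(P)=\E\max_{y\in P}g^Ty,\qquad w_k(P)=\sup_{\dim V=k}w(\Pi_VP),
\]
with the value $-\infty$ for the empty set. Both are monotone under inclusion and invariant under translation. The expected optimal cost in Problem~\ref{prob:ilp} is $-w(S)$. A method that uses the safe sets $Q_1,\dots,Q_N$ has expected cost at least $-w\big(\bigcup_lR(Q_l)\big)$.

\subsection{Ties and Gaussian Width}

A set can have large width without reaching a noticeable fraction of any large box, so Lemma~\ref{lem:count} no longer suffices. We replace it with the following inequality.

\begin{lemma}\label{lem:stein}
Let $P\subseteq\R^m$ be compact and convex, and suppose that each point of $P$ has at most $k$ ties. Let $Y=Y(g)$ be a measurable function with values in $P$. Then for all $t>0$,
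\[
\E\,g^TY\le\frac{kt}2+\frac{\E\|Y-\E Y\|^2+m/4}{2t}+\frac m2.
\]
\end{lemma}
\emph{Proof: } See Appendix~\ref{app:stein}. \hfill$\blacksquare$

The proof modifies a Tikhonov regularizer so that its gradient is essentially the rounding map. The rounded solution can then respond to a change in the cost only through its tied coordinates. Applying Lemma~\ref{lem:stein} to a smoothed optimizer gives the next result.

\begin{lemma}[Few Ties Imply Low Dimension]\label{lem:flat}
Let $P$ be non-empty and as in Lemma~\ref{lem:stein}, with $0\le k\le m$. Suppose that $\|y\|\le r$ on $P$, where $r\ge\sqrt m/2$. Then
\[
w(P)\le w_k(P)+2m^{3/4}r^{1/2}.
\]
\end{lemma}
\emph{Proof: } See Appendix~\ref{app:flat}. \hfill$\blacksquare$

The error term is negligible when $w(P)$ is of order $r\sqrt m$ and $r/\sqrt m\to\infty$.

\subsection{Bounds on Expected Cost}

Let $\rho_j^{(k)}$ be the sum of the $k$ smallest absolute values among the entries of $f_j$. For $\epsilon\ge0$ define
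\[
K_{k,\epsilon}=\big\{y\in\R^m:f_j^Ty\le h_j-\tfrac12\rho_j^{(k)}+\epsilon\|f_j\|\ \text{for all }j\in[p]\big\}.
\]
Then $K_{0,0}=K(0)$, and $K_{m,0}$ is the inner parallel set. The next theorem says that a safe set can avoid part of the tightening only by giving up dimensions.

\begin{theorem}[Trading Margin for Dimension]\label{thm:gauss}
Let $Q_1,\dots,Q_N$ be safe and let $\epsilon>0$. Set $r=\max_{z\in S}\|z\|+\sqrt m/2$ and $n=\lfloor m/(4\epsilon^2)\rfloor+1$. Then
\[
w\Big(\bigcup_{l=1}^NR(Q_l)\Big)\le\max_{0\le k\le m}w_k(K_{k,\epsilon})+3m^{3/4}r^{1/2}+r\sqrt{2\ln\big(N(m+1)(p+1)^{2n}\big)}.
\]
\end{theorem}
\emph{Proof: } See Appendix~\ref{app:gauss}. \hfill$\blacksquare$

We now give programs for which this bound is exact to leading order. A Hadamard matrix is a matrix $H\in\{\pm1\}^{m\times m}$ with $HH^T=mI$. The Sylvester matrices $H_m$ are the Kronecker powers of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$.

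\begin{problem}[Hadamard Program]\label{prob:hadamard}
Given a Hadamard matrix $H$ and $\tau>0$, minimize $d^Tz$ subject to $\|Hz\|_\infty\le\tau m$ and $z\in\Z^m$.
\end{problem}

This is Problem~\ref{prob:ilp} with $p=2m$, $\rho=m\bone$, and $h=\tau\rho$. Define
\[
\Gamma(\tau)=\max_{0\le\beta\le1}\sqrt\beta\left(1-\frac\beta{2\tau}\right)=
\begin{cases}1-\frac1{2\tau}&\tau\ge\frac32\\[1mm]\sqrt{8\tau/27}&\tau\le\frac32,\end{cases}
\]
where the maximum is attained at $\beta=\min\{1,2\tau/3\}$.

\begin{theorem}[Optimal Expected Cost]\label{thm:hadamard}
Consider Problem~\ref{prob:hadamard} with $\tau$ fixed and $m\to\infty$. If $Q_1,\dots,Q_N$ are safe and $\ln N=o(m)$, then
\[
w\Big(\bigcup_{l=1}^NR(Q_l)\Big)\le\big(\Gamma(\tau)+o(1)\big)\,w(S).
\]
Minimizing over a single safe set and rounding attains expected cost $-(\Gamma(\tau)+o(1))w(S)$ in two cases:
\begin{enumerate}
\item $\tau\ge\frac32$, using the inner parallel set;
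\item $H=H_m$ and $2\tau/3=2^{-i}$ for an integer $i\ge1$, by fixing all but the first $2^{-i}m$ variables at zero and using the inner parallel set of the remaining program.
\end{enumerate}
\end{theorem}
\emph{Proof: } Let $u_1,\dots,u_m$ be the rows of $H/\sqrt m$, which are orthonormal. For $a\ge0$, the set $W_a=\{y:\|Hy\|_\infty\le a\}$ is the sum of the segments $[-1,1]\,au_j/\sqrt m$. If $\dim V=k$, then $\sum_j\|\Pi_Vu_j\|^2=k$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cube}
w(\Pi_VW_a)=\frac a{\sqrt m}\sqrt{\frac2\pi}\sum_{j=1}^m\|\Pi_Vu_j\|\le a\sqrt{\frac{2k}\pi},
\end{equation}
with equality for $k=m$. Since $\chi\to0$, Lemma~\ref{lem:hull} shows that
\begin{equation}\label{eq:wS}
w(S)=(1-o(1))\,\tau m\sqrt{2m/\pi}.
\end{equation}

Apply Theorem~\ref{thm:gauss} with $\epsilon=m^{1/4}$, so that $n=O(\sqrt m)$. Feasible points have $\|z\|=\|Hz\|/\sqrt m\le\tau m$. Hence $r=O(m)$ and both error terms are $o(m^{3/2})$. The set $K_{k,\epsilon}$ is either empty or equal to $W_a$ with $a=\tau m-k/2+m^{3/4}$. By~\eqref{eq:cube} with $\beta=k/m$,
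\[
w_k(K_{k,\epsilon})\le\Gamma(\tau)\,\tau m\sqrt{2m/\pi}+O(m^{5/4}).
\]
Together with~\eqref{eq:wS}, this proves the bound.

For attainment, let $k=m$ in the first case and $k=2^{-i}m$ in the second. The first $k$ columns of $H_m=H_{m/k}\otimes H_k$ consist of stacked copies of $H_k$. So in both cases the free variables are constrained by a Hadamard matrix of order $k$, and the stated safe set has width $(\tau m-k/2)\sqrt{2k/\pi}=\Gamma(\tau)\,\tau m\sqrt{2m/\pi}$. Rounding changes the expected cost by at most $\frac12\E\|g\|_1\le m/2$. \hfill$\blacksquare$

Each variable in Problem~\ref{prob:hadamard} takes at most $2\tau m+1$ values. Theorem~\ref{thm:hadamard} therefore covers every method that, after seeing the cost, fixes $o(m/\ln m)$ variables and then uses a safe set determined by that choice.

\begin{remark}\label{rem:hoffman}
Let $\sigma$ be a Euclidean Hoffman constant of $F$, as in~\cite[Definition~3]{fina}. That is, the distance from any $y$ to a non-empty polyhedron $\{x:Fx\le b\}$ is at most $\sigma\|(Fy-b)_+\|$. Apart from terms that can be made arbitrarily small through the regularization parameters, \cite[Theorem~3]{fina} states the suboptimality bound
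\begin{equation}\label{eq:printed}
\tfrac12\|d\|\big(\sigma\|F\|_\infty+1\big)+\tfrac12\|d\|_1.
\end{equation}
Problem~\ref{prob:hadamard} with $\tau=2$ has the origin as a Slater point of its inner parallel set, and we may take $\sigma=m^{-1/2}$. The mean of~\eqref{eq:printed} is then $O(m)$. By Theorem~\ref{thm:hadamard} and~\eqref{eq:wS}, every safe set has mean suboptimality at least $(1-o(1))m^{3/2}/\sqrt{2\pi}$. So for large $m$ no safe set meets~\eqref{eq:printed} for all costs.

The discrepancy comes from the choice of norm, since $\|F\|_\infty=\|\rho\|_\infty$. An optimal integer point violates the constraints of $K(\rho/2)$ by at most $\rho/2$. If that set is non-empty, then~\eqref{eq:fra} gives the valid bound $\frac12\sigma\|\rho\|\,\|d\|+\frac12\|d\|_1$. Here its mean is $(1+o(1))m^{3/2}/\sqrt2$, so no safe set improves on it by more than a factor $\sqrt\pi+o(1)$.
\end{remark}

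\section{Examples}\label{sec:examples}

We give two programs that are not granular but have useful safe sets. The first shows that the dependence of $\chi$ on $p$ cannot be removed from Theorem~\ref{thm:ratio}.

\begin{example}[Exponentially Many Constraints]
Let the rows of $F$ be all $2^m$ sign vectors, and let $h=\tau\rho$, where $\tau m$ is a positive even integer. Then $S=\{z\in\Z^m:\|z\|_1\le\tau m\}$. Every rounding $z$ of $y$ has $|z_i|\le2|y_i|$, so $\{y:\|y\|_1\le\tau m/2\}$ is safe. Its vertices are integer points, so it has ratio $\frac12$ however small $\tau$ is.
\end{example}

Rows that bound single variables make $\chi>1$, so Theorem~\ref{thm:ratio} does not apply to binary programs. For a two-sided cardinality constraint, the margin needed to reach almost all points turns out to be half of the margin needed for granularity.

\begin{proposition}[Binary Variables]\label{prop:binary}
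Fix $\tau\in(0,\frac12)$, let $S=\{z\in\{0,1\}^m:|\bone^Tz-m/2|\le\tau m\}$, and let $m\to\infty$. If $\tau<\frac14$, then every safe set reaches an exponentially small fraction of $\{0,1\}^m$. If $\tau>\frac14$, then some safe set reaches a fraction $1-o(1)$.
\end{proposition}
\emph{Proof: } A point with $k$ ties has two roundings whose coordinate sums differ by $k$. So the points of a safe set have at most $2\tau m$ ties. For $\tau<\frac14$, Lemma~\ref{lem:count} with $L=2$ and Hoeffding's inequality bound the fraction reached by $\exp(-2m(\frac12-2\tau)^2)$.

For $\tau>\frac14$, let $k=\lfloor2\tau m\rfloor-1$. Let $Q$ consist of all $y\in[0,1]^m$ of the form $y_i=\frac12+(-1)^iq(i)$, where $q$ is a polynomial of degree $k$ with positive leading coefficient. This set is convex. For a rounding $z$ of $y$, the signs $s_i=(-1)^i(2z_i-1)$ satisfy $s_iq(i)\ge0$. Suppose that they alternate on some $k+2$ indices. The divided difference of $q$ on these indices is zero and is a sum of terms of one sign. Then $q$ vanishes at all of them, which is impossible. So $s$ has at most $k+1$ constant runs, and each run contributes at most $1$ in absolute value to $\sum_i(2z_i-1)$. Hence $|\bone^Tz-m/2|\le(k+1)/2\le\tau m$, and $Q$ is safe.

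Every sign sequence with at most $k-1$ changes occurs. To see this, put one root of $q$ at each change, place the remaining roots to the left or right of $[1,m]$ so as to get the correct overall sign, and scale $q$ down. The number of changes in a uniformly random sequence is binomial with parameters $m-1$ and $\frac12$, so it is at most $k-1$ with probability $1-o(1)$. \hfill$\blacksquare$

\section{Conclusion}\label{sec:conclusion}

We compared the inner parallel set with all convex sets whose roundings are feasible. For pure-integer programs with $h=\tau\rho$, $\tau$ fixed, and $\chi\to0$, none has a better ratio over all costs to leading order. For Hadamard programs with fixed $\tau\ge3/2$, the same holds for Gaussian costs and subexponentially many sets. We have not determined the best ratio for Gaussian costs when $\tau<3/2$, apart from the second case of Theorem~\ref{thm:hadamard}. It also remains open how much of the saving in Proposition~\ref{prop:binary} survives when binary variables are subject to many constraints.

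\appendix

\subsection{Proof of Lemma~\ref{lem:hull}}\label{app:hull}

Fix $d$, and let $y$ maximize $d^Ty$ over $(a-\sqrt\chi)U$. Round each coordinate of $y$ up or down independently to obtain $z\in\Z^m$ with $\E z=y$. By~\eqref{eq:chi} we have $2\rho_j^2/\|f_j\|^2\ge\ln(5p)/\chi^2$. Hoeffding's inequality then gives
\[
\eta:=\Pr[z\notin aU]\le\sum_{j=1}^p\Pr\big[f_j^T(z-y)>\sqrt\chi\,\rho_j\big]\le p\,(5p)^{-1/\chi}\le5^{-1/\chi}\le\frac\chi5.
\]
The variable $d^T(z-y)$ has mean zero and is at most $\|d\|_1$. So its mean conditioned on $z\in aU$ is at least $-\frac\eta{1-\eta}\|d\|_1\ge-\sqrt\chi\,\|d\|_1$. Since $2C\subseteq U$, we have $\|d\|_1\le\max_{x\in U}d^Tx$. Hence some $z\in aU\cap\Z^m$ satisfies $d^Tz\ge(a-2\sqrt\chi)\max_{x\in U}d^Tx$. This holds for every $d$, which proves the inclusion.

\subsection{Proof of Lemma~\ref{lem:stein}}\label{app:stein}

By compactness there is $\delta\in(0,\frac12)$ such that no point of $P$ has more than $k$ coordinates within distance $\delta$ of $\Z+\frac12$. Let $\vartheta:\R\to\R$ be the continuous function that is affine on each interval $[n+\frac12-\delta,n+\frac12+\delta]$, $n\in\Z$, and equals the nearest integer elsewhere. It is non-decreasing. The function $x-\vartheta(x)$ is odd and $1$-periodic, and it lies in $[0,x]$ for $x\in[0,\frac12]$. Hence $|x-\vartheta(x)|\le\frac12$, and the differentiable convex function $\Psi(y)=\sum_i\int_0^{y_i}\vartheta(x)\,dx$ satisfies
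\begin{equation}\label{eq:Psi}
\tfrac12\|y\|^2-\tfrac m8\le\Psi(y)\le\tfrac12\|y\|^2.
\end{equation}
Define
\[
\Phi(u)=\max_{y\in P}\big(u^Ty-\Psi(y)\big).
\]
This function is convex and Lipschitz. For almost every $u$ it is differentiable, and then its gradient is the unique maximizer $y(u)$.

Let $y$ and $y'$ be maximizers for any $u$ and $u'$. Adding their first-order optimality conditions gives
\begin{equation}\label{eq:mono}
(u-u')^T(y-y')\ge\sum_{i=1}^m\big(\vartheta(y_i)-\vartheta(y_i')\big)(y_i-y_i'),
\end{equation}
and every term on the right is non-negative. Taking $u=u'$ shows that $\zeta_i(u):=\vartheta(y_i)$ does not depend on the choice of maximizer. Next let $u$ and $u'$ differ only in coordinate $i$, with $u_i>u_i'$. By~\eqref{eq:mono}, either $y_i=y_i'$, or $y_i>y_i'$ and we may divide by $y_i-y_i'$. In both cases
\[
0\le\zeta_i(u)-\zeta_i(u')\le u_i-u_i'.
\]
Thus $\zeta_i$ is $1$-Lipschitz in $u_i$. A Lipschitz function of one variable has derivative zero almost everywhere on each of its level sets. So, almost everywhere, $\partial\zeta_i/\partial u_i$ is at most $1$, and it is $0$ where $\zeta_i\in\Z$. By the choice of $\delta$, at most $k$ of the values $\zeta_i(u)$ are not integers. Therefore $\sum_i\partial\zeta_i/\partial u_i\le k$ almost everywhere.

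Let $\bar y=\E Y$ and $\phi(s)=\E\,\Phi(\bar y+sg)$. For $s>0$, Gaussian integration by parts in each coordinate gives $\E\,g^T\zeta(\bar y+sg)\le sk$. By dominated convergence and $|y_i-\zeta_i|\le\frac12$,
\[
\phi'(s)=\E\,g^Ty(\bar y+sg)\le sk+\tfrac12\E\|g\|_1\le sk+\tfrac m2.
\]
Hence $\phi(t)-\phi(0)\le kt^2/2+tm/2$. On the other hand, \eqref{eq:Psi} gives
\[
\phi(0)\le\tfrac12\|\bar y\|^2+\tfrac m8
\quad\text{and}\quad
\phi(t)\ge t\,\E\,g^TY-\tfrac12\E\|Y-\bar y\|^2+\tfrac12\|\bar y\|^2,
\]
where the second bound uses $Y$ as a candidate in the maximum that defines $\Phi$. Combine the last three inequalities and divide by $t$.

\subsection{Proof of Lemma~\ref{lem:flat}}\label{app:flat}

Let $Y(g)$ be the maximizer of $g^Ty$ over $P$, which is almost surely unique, and let $J=\E[Yg^T]$. The function $a\mapsto\E\max_{y\in P}(g+a)^Ty$ is smooth and convex with gradient $\E\,Y(g+a)$. Differentiating the Gaussian density shows that its Hessian at $0$ is $J$. So $J$ is symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m\ge0$. Let $V$ be spanned by the first $k$ vectors of a corresponding orthonormal eigenbasis, and let $\Delta=\sum_{i>k}\lambda_i$. Then
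\[
w(P)=\tr J=\E\,g^T\Pi_VY+\Delta\le w_k(P)+\Delta.
\]
It remains to bound $\Delta$, and we may assume that $\Delta>0$.

Set $\theta=(m/(4r^2))^{1/4}\le1$ and $t=\theta\lambda_{k+1}>0$. Let $D$ be the symmetric matrix with the same eigenbasis as $J$ whose $i^{th}$ eigenvalue is $t/\lambda_i$ for $i\le k$ and $\theta$ for $i>k$. The eigenvalues of $D$ lie in $(0,\theta]$ and those of $JD$ lie in $[0,t]$. Hence
\begin{equation}\label{eq:JD}
\tr(JD)=kt+\theta\Delta\quad\text{and}\quad\tr\big((JD)^2\big)\le t(kt+\theta\Delta).
\end{equation}
With $g'$ an independent copy of $g$, define
\[
Y'(g)=\E_{g'}\,Y\big(Dg+(I-D^2)^{1/2}g'\big).
\]
By convexity, $Y'$ takes values in $P$.

Expand $Y$ in products of Hermite polynomials in the coordinates of the eigenbasis. By Mehler's formula, passing to $Y'$ multiplies the term with multi-index $\alpha$ by $\prod_iD_i^{\alpha_i}$, where the $D_i$ are the eigenvalues of $D$. The degree-one part $Jg$ becomes $JDg$, and each term of degree at least two is multiplied by at most $\theta^2$. By orthogonality and $\E\|Y\|^2\le r^2$,
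\[
\E\,g^TY'=\tr(JD)\quad\text{and}\quad\E\|Y'-\E Y'\|^2\le\tr\big((JD)^2\big)+\theta^4r^2.
\]
Now apply Lemma~\ref{lem:stein} to $Y'$, using~\eqref{eq:JD} and $\theta^4r^2=m/4$. This gives
\[
kt+\theta\Delta\le\frac{kt}2+\frac{kt+\theta\Delta}2+\frac m{4t}+\frac m2.
\]
The terms containing $k$ cancel, so $x=\theta\Delta/m$ satisfies $x\le1+1/(2t)$. Since $\Delta\le m\lambda_{k+1}$, we also have $x\le t$. Thus $x^2\le x+\frac12$, which forces $x<\sqrt2$. Therefore $\Delta\le\sqrt2\,m/\theta=2m^{3/4}r^{1/2}$.

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

By Lemma~\ref{lem:basic} we may assume that each $Q_l$ is compact. Its points have norm at most $r$. We will cover each $Q_l$ by few convex pieces, each of which, for some $k$, has at most $k$ ties at every point and lies in a translate of $K_{k,\epsilon}$.

Suppose that $y\in Q_l$ has at least $k$ ties. Let $x$ agree with $y$ at the ties and with the nearest integer elsewhere. Breaking the ties so as to increase $f_j^Tx$ gives a rounding of $y$, which is feasible. Hence
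\begin{equation}\label{eq:center}
x\in K_{k,0}\quad\text{and}\quad\|y-x\|^2\le m/4.
\end{equation}

Fix $k\in\{0,\dots,m\}$, and write $a_j=f_j/\|f_j\|$ and $b_j=(h_j-\frac12\rho_j^{(k)})/\|f_j\|$. For a sequence $j_1,\dots,j_\ell\in[p]$ with $0\le\ell\le n$, put $v_0=0$ and $v_i=\epsilon(a_{j_1}+\dots+a_{j_i})$. If $\ell<n$, we associate with the sequence the \emph{near set} $v_\ell+K_{k,\epsilon}$. If $\ell=n$, we associate with it the \emph{far set}
\[
\big\{y\in\R^m:a_{j_i}^T(y-v_{i-1})\ge b_{j_i}+\epsilon\ \text{for all }i\in[n]\big\}.
\]
We call these the sets of level $k$. They are closed and convex, and there are at most $(p+1)^n$ of them. They also cover $\R^m$. Indeed, given $y$, as long as $y-v_{i-1}\notin K_{k,\epsilon}$ we can choose a violated constraint $j_i$. This process either stops in fewer than $n$ steps, placing $y$ in a near set, or completes $n$ steps, placing $y$ in a far set.

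If $y$ lies in a far set of level $k$ and $x\in K_{k,0}$, then for each $i\in[n]$,
\[
\|y-v_i-x\|^2=\|y-v_{i-1}-x\|^2-2\epsilon\,a_{j_i}^T(y-v_{i-1}-x)+\epsilon^2\le\|y-v_{i-1}-x\|^2-\epsilon^2.
\]
Summing gives $\|y-x\|^2\ge n\epsilon^2>m/4$. By~\eqref{eq:center}, a point of $Q_l$ in a far set of level $k$ has fewer than $k$ ties. In particular, no point of $Q_l$ lies in a far set of level $0$.

For $y\in Q_l$, let $k$ be the largest level at which $y$ lies in a near set $A$. If $k<m$, then $y$ also lies in a far set $A'$ of level $k+1$, and we assign $y$ to the piece $P=Q_l\cap A\cap A'$. If $k=m$, we assign it to $P=Q_l\cap A$. Each piece is compact and convex, lies in a translate of $K_{k,\epsilon}$, and has at most $k$ ties at every point. By Lemma~\ref{lem:flat},
\[
w(P)\le w_k(K_{k,\epsilon})+2m^{3/4}r^{1/2}.
\]
There are at most $N(m+1)(p+1)^{2n}$ pieces in total, and for each of them the function $g\mapsto\max_{y\in P}g^Ty$ is $r$-Lipschitz. Hence~\eqref{eq:union} bounds $w(\bigcup_lQ_l)$. Passing from the sets to their reaches adds at most $w(C)\le m/2\le m^{3/4}r^{1/2}$, which completes the proof.

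\end{document}
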